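# Fundamental Limits of Latency and Information Freshness over Parallel Exponential Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time streams can be spread over several paths by alternation, replication, coding, or queue-based scheduling. This paper finds the best tail performance of entire classes of such schemes, for a periodic stream of one-packet frames over any number of First Come First Serve (FCFS) paths with exponential service. Without feedback, we bound the tail of the Age of Information (AoI) at every threshold, for every schedule and code that sustains the rate of the stream. With a common erasure probability, weighted alternation has the optimal decay rate exactly when that probability is at most an explicit function of the load. With instantaneous feedback and immediate dispatch, we also find the optimal decay rate. On error-free paths, we obtain the exact regions of latency and age decay rates for feedback-free codes and for uncoded queue-based schedulers. There, load balancing gives the same age decay rate as alternation, while the optimal scheduler concentrates the backlog on the slowest path. As the spare capacity $\delta$ of error-free paths vanishes, the optimal mean age is $\Theta(1/\delta)$ without feedback, and asymptotic to an explicit multiple of $\log(1/\delta)$ for queue-based schedulers.

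## I. Introduction

Wireless Virtual Reality (VR) and remote control generate heavy periodic traffic and tolerate interruptions poorly. Using several radio interfaces protects the stream from a slowdown on any one of them. However, redundant packets also lengthen the queues that later frames must cross.

Two metrics describe the timing of such a stream. Latency is the time needed to decode a given frame. The AoI [1] is the time since the generation of the newest decoded frame, and its value just before an update is the Peak AoI (PAoI). Long interruptions are the most harmful, so we study the exponential decay rates, or *exponents*, of their tails.

Chiariotti, Soret, and Popovski [2] compared four schemes on two exponential paths. They found that alternating between the paths can give a better PAoI than replication. In their simulations, even a scheduler that observes the queues barely improved its 99th percentile. This leaves a basic question: is alternation close to a fundamental limit, or is there a much better scheme?

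In this work, we answer this question at the level of exponents, for $n$ paths and a fixed packet size. Let $\mu$ be the total service rate, $\mu_{\min}$ the rate of the slowest path, and $\tau$ the frame period. Let $\sigma\in(0,1)$ solve $\sigma=e^{-\mu\tau(1-\sigma)}$. For a common erasure probability $\varepsilon$, the optimal age exponents are

$$
\underbrace{\mu(1-\varepsilon)-\mu(\sigma-\varepsilon)^+}_{\text{no feedback}}
\qquad\text{and}\qquad
\underbrace{\mu(1-\varepsilon)-\mu_{\min}(\sigma-\varepsilon)^+}_{\text{feedback, immediate dispatch}}.
$$

Both limits allow arbitrary coding, and both require the sender to sustain the rate of the stream (Theorems 1 and 4). Without feedback, congestion penalizes every path, while feedback can confine the penalty to one.

On error-free paths, load balancing obtains none of this gain (Corollary 1). For these paths we also determine the full trade-off between latency and age, for feedback-free codes and for uncoded schedulers (Theorems 2 and 3). Finally, we show that the value of feedback extends to the mean age in heavy traffic (Theorem 5). The main new tool is Lemma 3, which bounds the throughput of an arbitrary schedule by a time average of a function of its instantaneous tail exponents.

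Sec. II reviews earlier work, and Sec. III defines the model. Secs. IV and V treat feedback-free and queue-based transmission. Sec. VI evaluates the limits for two paths, and Sec. VII concludes.

## II. Related work

### A. Multipath multimedia communications

The analysis in [2] was extended to block codes over more paths in [3]. Bedin *et al.* [4] optimize coding and scheduling for a deadline by policy iteration, with finite buffers. For a single channel, delay exponents of streaming codes were studied by Sahai [5]. Our proof of Theorem 2 borrows the device, which goes back to Pinsker and is developed in [5], of revealing past frames to the decoder.

### B. Queuing models

Hajek [6] proved that regular arrivals minimize the mean delay at an exponential server. For two identical servers, round robin without feedback and shortest-queue routing with feedback are delay-optimal [7]. Foley and McDonald [8] obtained exact backlog asymptotics for shortest-queue routing. These results do not settle the age problem, since the age is a minimum over paths and can benefit from imbalance.

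Deliberately unbalanced routing is also known. Threshold rules, and the logarithmic thresholds needed for resource pooling, appear in [9], [10], and the size-aware policy of [11] keeps all queues but one short. Theorem 5 uses a rule of this type. Its contribution is the optimality of that rule for the age, including the constant.

### C. Age of Information

With a central queue and preemption, serving the newest update is age-optimal [12], but FCFS paths do not allow this. Talak and Modiano [13] prove a trade-off between mean age and delay when the service distribution can be designed.

The closest work on tails is by Fidler *et al.* [14], who derive upper bounds for given splitting rules over general parallel channels. Our Lemma 1 is a standard martingale bound of the same kind. Splitting and duplication are also compared, in mean age, in [15]. We are not aware of earlier converses for the age exponent over all schedules or all dispatching rules in this model, or of an exact region for the two exponents.

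## III. System model

Frame $i\ge1$ is generated at time $i\tau$, and $\lambda=1/\tau$. There are $n\ge2$ FCFS paths with infinite buffers, initially empty. Path $j$ has service *opportunities* at the points of a Poisson process $N_j$ of rate $\mu_j$, and each opportunity serves the first packet in the queue, if there is one. Each opportunity is independently *marked* with probability $\varepsilon_j<1$, and a packet served at a marked opportunity is erased. The paths are independent, packets cannot be withdrawn, and $\mu=\sum_j\mu_j>\lambda$.

Let $A_j(t)$ count the packets enqueued on path $j$ by time $t$, with $A_j(t)=0$ for $t\le0$. Let $Q_j(t)$ be its queue length, including the packet in service. We write $A_j(s,t]=A_j(t)-A_j(s)$, and similarly for other functions. Vectors are bold, and $|\mathbf Q|=\sum_jQ_j$.

Frames are independent uniform symbols from a finite alphabet, which may be taken large. A packet is one symbol, computed from the frames generated so far. Sending times and routes do not depend on frame contents, and headers are free. A frame is decoded once the delivered packets determine it. We consider three classes of schemes, all possibly randomized:

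- A *feedback-free scheme* chooses its sending times, routes, and code independently of the opportunities and marks. It must sustain the stream: the expected number of packets served by time $t$ is at least $\lambda t-o(t)$.
- A *queue-based scheme* observes the entire past without delay. It must enqueue at least one packet at each generation instant, and may add packets at any time. It must be stable, meaning $\mathbb E|\mathbf Q(t)|=o(t)$.
- A *scheduler* is a queue-based scheme that sends each frame once, uncoded, at its generation instant, and sends nothing else.

Let $T_i$ be the latency of frame $i$ and $\Delta(t)$ the age, with $\Delta(t)=t$ before the first decoding. Define

$$
P_T(x)=\limsup_{m\to\infty}\frac1m\sum_{i\le m}\mathbb P(T_i>x),\qquad
P_\Delta(x)=\limsup_{L\to\infty}\frac1L\int_0^L\mathbb P(\Delta(t)\ge x)\,dt .
$$

The latency and age exponents are

$$
\alpha=\liminf_{x\to\infty}\frac{-\log P_T(x)}{x},\qquad
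\beta=\liminf_{x\to\infty}\frac{-\log P_\Delta(x)}{x}.
$$

A nonnegative pair is *achievable* in a class if some scheme of that class has exponents at least as large.

In a steady state with peaks occurring at rate $\nu>0$, the PAoI $\hat\Delta$ also has exponent $\beta$. Indeed,

$$
P_\Delta(x)\le\nu\,\mathbb E(\hat\Delta-x)^+,\qquad \nu\tau\,\mathbb P(\hat\Delta>x)\le P_\Delta(x-\tau).
$$

The second bound holds because a peak above $x$ that ends the display of frame $i$ forces $\Delta\ge x-\tau$ on $[i\tau+x-\tau,\,i\tau+x)$, and these intervals are disjoint.

The analysis uses the function

$$
\ell(z)=\frac{1-z}{\log(1/z)}=\int_0^1z^v\,dv,
$$

which is an increasing, strictly concave bijection of $[0,1]$. We have $\sigma=\ell^{-1}(\lambda/\mu)$. For $0\le r\le\mu_j$, put $\theta_j(r)=\mu_j(1-\ell^{-1}(r/\mu_j))$. This is the latency exponent of a $D/M/1$ queue with arrival rate $r$. We use the conventions $0^0=1$ and $0\log0=0$.

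Finally, define

$$
I(k,m)=\sup_{0<z\le1}\,[m(1-z)+k\log z],
$$

which equals $m-k+k\log(k/m)$ for $k\le m$, and $0$ otherwise. Let $\Phi$ be the standard normal distribution function. The Poisson form [17] of the Zubkov–Serov inequality [16] gives, for all $m>0$ and integers $k\ge0$,

$$
\mathbb P(\mathrm{Poi}(m)\le k)\ge e^{-g(I(k,m))},\qquad g(h)=-\log\Phi(-\sqrt{2h}). \tag{1}
$$

We have $h\le g(h)=h+O(\log(2+h))$. The function $g$ is increasing and concave, since $1/g'(h)=\int_0^\infty e^{-y-y^2/(4h)}dy$.

## IV. Analysis: Feedback-free transmission

### A. Regular traffic

Call $A_j$ *regular* with rate $r$ if $|A_j(s,t]-r(t-s)|\le B$ for some constant $B$ and all $0\le s\le t$.

**Lemma 1.** *Let $A_j$ be deterministic and regular with rate $r=\mu_j\ell(z)$, where $0<z<1$, and put $\theta=\mu_j(1-z)$. Let $M$ count the packets enqueued after $s\ge0$ and served by $s+x$. Then*

$$
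\mathbb P(M=0)\le z^{-2B}e^{-\theta x},\qquad \mathbb Ez^M\le z^{-2B}(1+\theta x)e^{-\theta x}.
$$

*Proof.* We have $Q_j(t)\le B+\sup_{0\le v\le t}[rv-N_j(t-v,t]]$. The process $z^{N_j(t-v,t]-rv}$ is a mean-one martingale in $v$, so Doob's inequality gives $\mathbb P(Q_j(t)\ge q)\le z^{q-B}$.

Since $M\ge rx-B-Q_j(s+x)$ and $z^{rx}=e^{-\theta x}$, we get $\mathbb P(z^M\ge y)\le z^{-2B}\min\{1,e^{-\theta x}/y\}$. Set $y=1$ for the first claim, and integrate over $y\in(0,1]$ for the second. ∎

### B. Arbitrary traffic

A general schedule may use bursts and pauses to drain different paths at different times. To handle this, we condition on the schedule, which makes the paths independent. Fix $x>0$, and define the fluid output of path $j$ and its instantaneous exponent by

$$
F_j(s)=\min_{u\le s}\,[A_j(u-)+\mu_j(s-u)],\qquad
H_j(s)=\inf_{t\ge0}I\big(F_j(s-t,s],\ \mu_j(t+x)\big).
$$

The function $F_j$ is nondecreasing, $\mu_j$-Lipschitz, zero on $(-\infty,0]$, and at most $A_j$. Also, $0\le H_j\le\mu_jx$.

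**Lemma 2.** *Given the schedule, consider the packets enqueued on path $j$ after time $s\ge0$.*

*(i) The expected number of them served by time $t\ge s$ is at most $F_j(s,t]$.*

*(ii) With probability at least $e^{-g(H_j(s))}$, none of them is served by $s+x$.*

*Proof.* (i) Let $u$ attain the minimum defining $F_j(t)$. If $u>s$, the number is at most $A_j(u-)-A_j(s)+N_j[u,t]$, whose mean is $F_j(t)-A_j(s)\le F_j(s,t]$. If $u\le s$, it is at most $N_j(s,t]$, whose mean is $\mu_j(t-s)=F_j(s,t]$.

(ii) Fix $t$, and let $u$ attain the minimum defining $F_j(s-t)$. Put $k=F_j(s-t,s]$, $m=\mu_j(t+x)$, and $d=\mu_j(s-t-u)$. At least $k+d$ packets are enqueued in $[u,s]$. No later packet is served by $s+x$ unless the opportunities in $[u,s+x]$ outnumber these packets. The number of such opportunities is Poisson with mean $m+d$.

The function $I$ is nonincreasing in its first argument, and $I(k+d,m+d)\le I(k,m)$ because $1-z+\log z\le0$. Apply (1) and optimize over $t$. ∎

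The next lemma is the key step. It shows that each instant with a large exponent costs at least as much throughput as it would under regular traffic.

**Lemma 3.** *There is a function $\psi(L)=o(L)$, depending only on $x$, with the following property. If $z:[0,L]\to[0,1]$ is measurable and $H_j(s)\ge\mu_jx(1-z(s))$ for all $s\in[0,L]$, then*

$$
\frac{F_j(L)}{\mu_j}\le\int_0^L\ell(z(s))\,ds+\psi(L).
$$

*Proof.* Let $C(s)=s-F_j(s)/\mu_j$, which is nondecreasing.

*Step 1: separating the window length from the exponent.* For $0<z<1$, put

$$
t_z=\frac{xz}{\ell(z)-z}.
$$

Since $\ell(z)/z=\int_0^1z^{v-1}dv$ decreases from $\infty$ to $1$, the map $z\mapsto t_z$ is an increasing bijection onto $(0,\infty)$. Call its inverse $\zeta$, and set

$$
\psi(t)=\int_0^t\big(1-\ell(\zeta(v))\big)\,dv .
$$

This function is nonnegative, increasing, concave, and $o(t)$.

Let $y_z(t)\in(0,1)$ solve $(t+x)I(y,1)=x(1-z)$, and put $b_z(t)=t-(t+x)y_z(t)$. When $z(s)=z$, the hypothesis gives $C(s-t,s]\ge b_z(t)$ for all $t\ge0$. Using $I(y,1)=(\ell(y)-y)\log(1/y)$, implicit differentiation and substitution give

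$$
b_z'(t)=1-\ell(y_z(t)),\qquad y_z(t_z)=z,\qquad b_z(t_z)=t_z(1-\ell(z)).
$$

The value $y_z(t)$ increases with $z$. For $t>t_z$, we therefore have $y_z(t)<y_{\zeta(t)}(t)=\zeta(t)$, so $b_z'(t)>\psi'(t)$. The inequality reverses for $t<t_z$. Hence $b_z-\psi$ is smallest at $t_z$. Whenever $z=z(s)\in(0,1)$, we obtain

$$
C(s-t,s]\ge\psi(t)-\psi(t_z)+t_z(1-\ell(z))\qquad\text{for all }t\ge0. \tag{2}
$$

*Step 2: changing the clock.* Replace $z(s)$ by $\max\{z(s),a\}$ for a small $a>0$, which preserves the hypothesis, and set $z(s)=a$ for $s<0$. With $1/t_1=0$, define

$$
W(s)=\int_0^s\frac{dv}{t_{z(v)}},\qquad U=W(L),\qquad S(u)=\min\{s:W(s)=u\}\quad(u\le U).
$$

The map $S$ carries Lebesgue measure to $dW$. Thus $z(S(u))<1$ for almost every $u$, and

$$
\int_{u-1}^u t_{z(S(v))}\,dv\le S(u)-S(u-1).
$$

Put $f(u)=\psi(t_{z(S(u))})\ge0$. Jensen's inequality gives $\int_{u-1}^uf\le\psi(S(u)-S(u-1))$. Applying (2) to the window $(S(u-1),S(u)]$, we get, for almost every $u\in[0,U]$ and with $z=z(S(u))$,

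$$
C(S(u))-C(S(u-1))\ge\int_{u-1}^uf-f(u)+t_z(1-\ell(z)).
$$

Integrate over $u\in[0,U]$. The left side telescopes to at most $C(L)+t_a$, since $C(S(-1))=-t_a$. The first two terms on the right contribute at least $-\int_{U-1}^Uf\ge-\psi(L+t_a)$. The last contributes $\int_0^L(1-\ell(z(s)))\,ds$. Letting $a\to0$, so that $t_a\to0$, proves the claim. ∎

### C. Optimal age exponent

Define

$$
\beta_0=\max\Big\{\sum_j\mu_j(1-z_j):\ \varepsilon_j\le z_j\le1,\ \sum_j\mu_j\ell(z_j)\ge\lambda\Big\}. \tag{3}
$$

*Weighted alternation* with weights $r_j>0$ lists the numbers $k/r_j$, $k\ge1$, in increasing order, and sends frame $i$ on the path of the $i$-th entry. Among the first $m$ frames, path $j$ receives $mr_j/\sum_kr_k$, up to an error of at most $n$.

**Theorem 1.** *Every feedback-free scheme satisfies, for every $x>0$,*

$$
\liminf_{L\to\infty}\frac1L\int_0^L\mathbb P(\Delta(t)\ge x)\,dt\ \ge\ \Phi\Big(-\sqrt{2\beta_0x/n}\Big)^n, \tag{4}
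$$

*and the supremum of $\beta$ over these schemes is $\beta_0$.*

*If all $\varepsilon_j$ equal $\varepsilon$, then $\beta_0=\mu(1-\max\{\sigma,\varepsilon\})$ and the supremum is attained. For $\varepsilon\le\sigma$, alternation with weights $\mu_j$ satisfies*

$$
\mathbb P(\Delta(t)\ge x)\le\sigma^{-c_n}(1+\beta_0x)^ne^{-\beta_0x} \tag{5}
$$

*for all $t$ and $x$, where $c_n$ depends only on $n$. For $\varepsilon>\sigma$, no scheme that only sends each frame once, uncoded, attains $\beta_0$.*

*Proof.* Put $z_j(s)=\max\{\varepsilon_j,\,1-H_j(s)/(\mu_jx)\}$. All opportunities of path $j$ in $(s,s+x]$ are marked with probability $e^{-\mu_j(1-\varepsilon_j)x}$. Combining this with Lemma 2(ii) and conditional independence gives

$$
\mathbb P(\Delta(s+x)\ge x)\ge\mathbb E\exp\Big(-\sum_jg\big(x\mu_j(1-z_j(s))\big)\Big).
$$

Let $\bar z_j$ be the average of $z_j(s)$ over $s\in[0,L]$ and over the schedule. By convexity of the exponential and concavity of $g$, the average of the right side is at least

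$$
\exp\Big(-n\,g\Big(\frac xn\sum_j\mu_j(1-\bar z_j)\Big)\Big).
$$

The throughput requirement, Lemmas 2(i) and 3, and concavity of $\ell$ give $\sum_j\mu_j\ell(\bar z_j)\ge\lambda-o(1)$. Every limit point of $\bar{\mathbf z}$ is therefore feasible in (3). This proves (4), and hence $\beta\le\beta_0$.

For achievability, take a feasible $\mathbf z\in(0,1)^n$ and put $r_j=\mu_j\ell(z_j)$. Use alternation with weights $r_j$, and add periodic copies of the latest frame to bring the rate of path $j$ up to $r_j$. The traffic is regular with $B=2n+2$.

If $\Delta(t)\ge x\ge\tau$, no packet enqueued after $t-x+\tau$ has been delivered. Since $\varepsilon_j\le z_j$, Lemma 1 gives

$$
\mathbb P(\Delta(t)\ge x)\le\prod_jz_j^{-2B}\big(1+\mu_j(1-z_j)x\big)e^{-\mu_j(1-z_j)(x-\tau)}.
$$

The feasible set is convex and contains the point $z_j=\max\{\sigma,\varepsilon_j\}$, so its points in $(0,1)^n$ are dense in it. The supremum of $\beta$ is thus $\beta_0$.

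For a common $\varepsilon$, Jensen's inequality shows that $z_j=\max\{\sigma,\varepsilon\}$ solves (3). If $\varepsilon\le\sigma$, then $\sum_jr_j=\lambda$, so no copies are added, and (5) follows from $e^{\beta_0\tau}=1/\sigma$. If $\varepsilon>\sigma$, sending each frame once gives $P_\Delta(x)\ge\varepsilon^{\lambda x+1}$, and $\lambda\log(1/\varepsilon)<\mu(1-\varepsilon)$. ∎

Since (4) holds at each threshold, it also covers schedules designed for one particular value of $x$.

### D. Latency and age trade-off (Error-Free)

For a rate vector $\mathbf r\in\prod_j[0,\mu_j]$, call a set $S$ of paths a *cut* if $\sum_{j\notin S}r_j<\lambda$. Put

$$
\alpha_0(\mathbf r)=\min_{S\text{ a cut}}\ \sum_{j\in S}\theta_j(r_j).
$$

**Theorem 2.** *On error-free paths, the closure of the set of pairs achievable by feedback-free schemes is*

$$
\bigcup_{\mathbf r:\ \sum_jr_j\ge\lambda}[0,\alpha_0(\mathbf r)]\times\Big[0,\sum_j\theta_j(r_j)\Big].
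$$

*Proof.* The union is closed because $\alpha_0$ is upper semicontinuous. Pairs with first coordinate zero are settled by Theorem 1.

*Achievability.* Suppose $\alpha_0(\mathbf r)>0$. The set $Z=\{j:r_j=\mu_j\}$ is then not a cut. Reset its rates to zero. If $S$ is a cut after this change, $S\cup Z$ was a cut before it, so neither side of the rectangle shrinks. We may thus assume $r_j<\mu_j$ for all $j$.

Encode blocks of $K$ frames with a Reed–Solomon code. When a block is complete, enqueue on path $j$ its own $\lceil r_jK\tau\rceil$ code symbols and one uncoded copy of the last frame. The traffic is regular, with positive rates tending to $\mathbf r$ as $K\to\infty$.

The block remains undecoded $x$ time units later only if the paths that have not finished their share form a cut. The age exceeds $x+K\tau$ only if all $n$ uncoded copies of one block have been delayed by more than $x$. Lemma 1 and independence give the claimed exponents as $K\to\infty$.

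*Converse, Step 1: the schedule is locally linear at some large scale.* We use a standard martingale energy argument. Fix $\epsilon>0$, and cut time into blocks of length $h$. Call a block *$\mathbf r$-straight* if

$$
|F_j(s,t]-r_j(t-s)|\le3\epsilon h
$$

for all $j$ and all $s\le t$ in it. We claim that there is $c(\epsilon)>0$ with the following property. For arbitrarily large $h$, some $\mathbf r$ makes the expected fraction of straight blocks in $[0,L]$ at least $c(\epsilon)$, along a sequence $L\to\infty$.

Take an integer $R\ge\max\{2,2\mu/\epsilon\}$, scales $h_m=h_0R^m$, and $L$ a multiple of $h_M$. Choose a uniform point of $[0,L]$. Let $\mathbf f_m$ be the vector of chord slopes of $\mathbf F$ on the block of length $h_m$ containing it. These vectors form a reverse martingale, so

$$
\sum_{m<M}\mathbb E\|\mathbf f_m-\mathbf f_{m+1}\|^2\le\mu^2 .
$$

For $M$ large, some term is at most $\epsilon^2/(8R)$. At $h=h_{m+1}$, at least half of the blocks, in expectation, then have all $R$ sub-block slopes within $\epsilon/2$ of their own slope. On such a block, each $F_j$ is within $\epsilon h$ of its chord. Round the slopes to a finite $\epsilon$-net, and apply the pigeonhole principle to the net and to $m$. Since $h_0$ is arbitrary, the claim follows.

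*Step 2: the age.* Let $\epsilon\to0$ and put $x=\sqrt\epsilon\,h$. Choose $h$ so large that $x\to\infty$ and $\log c(\epsilon)=o(x)$. Pass to a subsequence along which the rate vectors converge, and call the limit $\mathbf r$.

We have $\inf_{v\ge0}I(r_jv,\mu_j(v+1))\le\theta_j(r_j)$. To see this, write $r_j=\mu_j\ell(z)$ and take $v=z/(\ell(z)-z)$, or its limit if $z\in\{0,1\}$. By homogeneity and continuity of $I$,

$$
H_j(s)\le x\big(\theta_j(r_j)+o(1)\big) \tag{6}
$$

uniformly over the last three quarters of every straight block. Lemma 2(ii) now gives $\beta\le\sum_j\theta_j(r_j)$.

*Step 3: the latency.* Let $S$ be a cut for $\mathbf r$. Condition on the schedule and code, and let $(s_1,s_2]$ be the second half of a straight block. For a frame $i$ generated there, let $E_i$ be the event that it is not determined by frames $1,\dots,i-1$ together with the packets delivered outside $S$ by time $i\tau+x$.

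Let $Y$ be the list of packets enqueued outside $S$ after $s_1$ and delivered by $s_2+x$. Condition also on the opportunities and on the frames generated by $s_1$, and measure entropy in symbols. The chain rule gives

$$
\frac{\lambda h}{2}-1\le\mathbb E|Y|+\sum_i\mathbb P(E_i),
$$

where $|Y|$ is the length of the list. Lemma 2(i) bounds $\mathbb E|Y|$ by $(\sum_{j\notin S}r_j+o(1))h/2$. The average of $\mathbb P(E_i)$ is therefore bounded away from zero.

Suppose that $E_i$ occurs, and that by time $i\tau+x$ no path in $S$ delivers a packet enqueued after $(i-1)\tau$. Then $T_i>x$. The two events are independent given the schedule and code. Lemma 2(ii) and (6), applied with $x+\tau$ in place of $x$, yield $\alpha\le\sum_{j\in S}\theta_j(r_j)$. If $\alpha>0$, the empty set cannot be a cut, so $\sum_jr_j\ge\lambda$. ∎

By strict concavity, only $r_j=\lambda\mu_j/\mu$ attains $\beta_0$, and there $\alpha_0=\mu_{\min}(1-\sigma)$. Thus any feedback-free code that improves the latency exponent of weighted alternation has a strictly worse age exponent.

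## V. Analysis: Queue-based transmission

For a nonempty set $J$ of paths, put $\mu_J=\sum_{j\in J}\mu_j$ and $\sigma_J=\ell^{-1}(\min\{1,\lambda/\mu_J\})$. For a probability vector $\mathbf w$ on $J$, define

$$
\alpha_1(J,\mathbf w)=\min_{j\in J}\mu_j\big(1-\sigma_J^{1/w_j}\big),
$$

where a term with $w_j=0$ is read as $\mu_j$, and

$$
\beta_1(J,\mathbf w)=\max\Big\{\sum_{j\in J}\mu_j(1-z_j):\ \varepsilon_j\le z_j\le1,\ \prod_{j\in J}z_j^{w_j}\ge\sigma_J\Big\}. \tag{7}
$$

The vector $\mathbf w$ will describe how a large backlog is shared among the paths.

### A. Direction of the backlog

For an integer vector $\mathbf k$, let

$$
\Pi(\mathbf k)=\limsup_{L\to\infty}\frac1L\int_0^L\mathbb P\big(Q_j(t)\ge k_j\ \forall j\in J\big)\,dt .
$$

Call $\mathbf w$ a *backlog direction* if, along some sequence $q\to\infty$, there are vectors $\mathbf k$ with $|\mathbf k|=q$, $\mathbf k/q\to\mathbf w$, and $\Pi(\mathbf k)\ge\sigma_J^qe^{-o(q)}$.

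**Lemma 4.** *Consider a queue-based scheme whose expected number of packets enqueued outside $J$ by time $L$ is $o(L)$. It has a backlog direction. Every backlog direction $\mathbf w$ satisfies $\beta\le\beta_1(J,\mathbf w)$. For a scheduler, it also satisfies $\alpha\le\mu_j(1-\sigma_J^{1/w_j})$ whenever $w_j>0$.*

*Proof.* Fix $m$. Except on an event of vanishing time-average probability, each of the last $m$ generation instants put a packet in $J$. In that case,

$$
\sum_{j\in J}Q_j(t)\ge\max_{0\le a\le m}\Big[a-\sum_{j\in J}N_j(t-a\tau,t]\Big].
$$

The random walk in brackets has upward steps of size at most one. It reaches $q$ with probability $z^q$, where $z$ is the smallest nonnegative root of $z=e^{-\mu_J\tau(1-z)}$. This root is $\sigma_J$. Letting $m\to\infty$ gives

$$
\liminf_{L\to\infty}\frac1L\int_0^L\mathbb P\Big(\sum_{j\in J}Q_j(t)\ge q\Big)dt\ge\sigma_J^q. \tag{8}
$$

At most $(q+1)^n$ vectors have $|\mathbf k|=q$, so a backlog direction exists by compactness.

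For the age, take $x=\xi q$ with $\xi>0$, and suppose $Q_j(s)\ge k_j$. If all opportunities in $(s,s+x]$ after the first $k_j$ are marked, path $j$ delivers no packet enqueued after $s$. These events are independent of each other and of the past, with probabilities

$$
f_j=\mathbb E\,\varepsilon_j^{(\mathrm{Poi}(\mu_jx)-k_j)^+}.
$$

The paths outside $J$ receive a packet in this window with vanishing average probability. Hence $P_\Delta(x)\ge\Pi(\mathbf k)\prod_{j\in J}f_j$.

Let $z_j$ be the point of $[\varepsilon_j,1]$ nearest to $w_j/(\mu_j\xi)$. With $K=\max\{k_j,\lceil\varepsilon_j\mu_jx\rceil\}$, we have $f_j\ge\varepsilon_j^{K-k_j}\,\mathbb P(\mathrm{Poi}(\mu_jx)\le K)$. Applying (1) and letting $q\to\infty$ gives

$$
\beta\xi\le-\log\sigma_J+\sum_{j\in J}\big[\mu_j\xi(1-z_j)+w_j\log z_j\big].
$$

As $\xi$ grows, $\prod_jz_j^{w_j}$ decreases continuously from $1$ toward $\prod_j\varepsilon_j^{w_j}$. If it equals $\sigma_J$ for some $\xi$, that choice proves the claim. Otherwise, $z_j=\varepsilon_j$ is feasible in (7). The claim then reads $\beta\le\sum_{j\in J}\mu_j(1-\varepsilon_j)$, which follows by taking $\mathbf k=\mathbf 0$ in the bound on $P_\Delta$.

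For the latency, recall that queue $j$ starts empty. Arrivals that bring it to a level of at least $k_j\ge1$ are therefore at least as numerous as departures from those levels. Taking expectations gives

$$
P_T(x)\ge\frac{\mu_j}{\lambda}\,\Pi(\mathbf k)\,\mathbb P(\mathrm{Poi}(\mu_jx)<k_j). \tag{9}
$$

Thus $\alpha\xi\le-\log\sigma_J+I(w_j,\mu_j\xi)$. With $z=\sigma_J^{1/w_j}$ and $\xi=w_j/(\mu_jz)$, the right side equals $\mu_j\xi(1-z)$. ∎

### B. Slot schedulers

Suppose $\mu_J>\lambda$. Assign the *slots* $1,2,\dots$ to the paths of $J$ so that:

- the first $|J|$ slots belong to different paths;
- every path owns infinitely many slots;
- the slots of path $j$ have limiting frequency $w_j$.

Every probability vector $\mathbf w$ can be obtained, including those with zero entries. The $Q_j$ packets on path $j$ are regarded as occupying its first $Q_j$ slots. The *slot scheduler* sends each new frame to the owner of the first free slot.

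**Lemma 5.** *Under a slot scheduler, every $\mathbf z\in(0,1]^J$ with $\prod_jz_j^{w_j}>\sigma_J$ satisfies*

$$
\sup_t\ \mathbb E\prod_{j\in J}z_j^{-Q_j(t)}<\infty .
$$

*In particular, the scheduler is stable. Moreover, $\mathbf w$ is a backlog direction.*

*Proof.* Fix $0<\eta<\log(1/\sigma_J)$ and a small $d>0$. Divide the slots into consecutive finite groups, each containing a slot of every path. Give the slots in group $m=0,1,\dots$ the weight $\min\{md,\eta\}$. The first slot of each path has weight zero, and consecutive slots of one path differ in weight by at most $d$.

Observe the system just before arrivals. Let $V$ be the total occupied weight, and $v_j$ the weight of the first free slot of path $j$. The arrival adds $v=\min_jv_j$ to $V$. The $m$-th subsequent opportunity of path $j$ removes at least $v_j-md$. This remains true if $Q_j<m$, since then $v_j<md$. If path $j$ has $K_j$ opportunities before the next arrival, the next value $V'$ satisfies

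$$
V'-V\le\min\Big\{\eta,\ v-\sum_jK_jv_j+d\sum_jK_j^2\Big\}.
$$

By dominated convergence, as $d\to0$ and uniformly in the $v_j$,

$$
\mathbb E[e^{V'-V}\mid\mathbf Q]\le\exp\Big(v-\tau\sum_j\mu_j(1-e^{-v_j})\Big)+o(1).
$$

The exponent is negative on the compact set of vectors in $[0,\eta]^J$ with $\max_jv_j=\eta$. This is immediate if $v=0$. If $v>0$, it follows from $v<\tau\mu_J(1-e^{-v})$, which holds because $v<\log(1/\sigma_J)$.

For small $d$, the conditional expectation is thus at most some $\kappa<1$ outside the finite set of states $\mathcal K=\{\max_jv_j<\eta\}$. Consequently, $\mathbb Ee^V$ is bounded over time, and $m$ given consecutive observations all avoid $\mathcal K$ with probability $O(\kappa^m)$. Since $V\ge\eta|\mathbf Q|-O(1)$, an arrival finds at least $q-1$ packets with probability $O(e^{-\eta q})$.

Let $M(t)$ be the highest occupied slot, and let $q$ exceed every slot occupied in a state of $\mathcal K$. Suppose $M(t)\ge q$. Either the last $q^2$ observations avoided $\mathcal K$, or one of the last $q^2$ arrivals filled a slot numbered at least $q$. Just after such an arrival, all of the first $q$ slots are occupied. Therefore

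$$
\mathbb P(M(t)\ge q)=O\big(q^2e^{-\eta q}+\kappa^{q^2}\big)
$$

uniformly in $t$. Since $Q_j\le w_jM+o(M)$ and $\eta$ can approach $\log(1/\sigma_J)$, the moment bound follows.

Finally, $|\mathbf Q|\ge q$ implies $M\ge q$. By (8) and the same dichotomy, the first $q$ slots are all occupied just after a fraction at least $(\sigma_J^q-O(\kappa^{q^2}))/q^2$ of the arrivals. That state lasts for a whole period with probability at least $e^{-\mu\tau}$. Hence $\mathbf w$ is a backlog direction. ∎

### C. Latency and age trade-off (Error-Free)

**Theorem 3.** *On error-free paths, a slot scheduler has exponents exactly $\alpha_1(J,\mathbf w)$ and $\beta_1(J,\mathbf w)$. The set of pairs achievable by schedulers is*

$$
\bigcup_{J:\ \mu_J>\lambda}\ \bigcup_{\mathbf w}\ [0,\alpha_1(J,\mathbf w)]\times[0,\beta_1(J,\mathbf w)].
$$

*Proof.* Consider any scheduler. If $\alpha=0$, apply Lemma 4 to the set of all paths. Otherwise, let $J=\{j:\mu_j\ge\alpha\}$. A frame sent on path $j$ has latency above $x$ with probability at least $e^{-\mu_jx}$. Each path outside $J$ therefore receives a vanishing fraction of the frames. Lemma 4 gives $\mathbf w$ with $\alpha\le\alpha_1(J,\mathbf w)$ and $\beta\le\beta_1(J,\mathbf w)$. Since $\alpha>0$, we must have $\sigma_J<1$, that is, $\mu_J>\lambda$.

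Now consider a slot scheduler. Lemmas 4 and 5 give the upper bounds on its exponents. For $w_j=0$, the bound $\alpha\le\mu_j$ follows from (9), because the first $q$ slots are all occupied for a positive fraction of the time.

For the lower bound on $\alpha$, choose $z_j\in(0,1]$ with $z_j^{w_j}>\sigma_J$ for each $j$. Lemma 5, applied to one coordinate at a time, gives

$$
\mathbb P(T_i>x)\le\sum_{j\in J}\mathbb E\,z_j^{N_j(i\tau,i\tau+x]-Q_j(i\tau)}=O\Big(\sum_{j\in J}e^{-\mu_j(1-z_j)x}\Big).
$$

For the lower bound on $\beta$, suppose $\Delta(s+x)\ge x$. Any path that receives a frame in $(s,s+x]$ then stays busy until $s+x$. Whenever a path of $J$ is empty at an arrival, the frame goes to an empty path, so this happens at most $n$ times in the window.

The arrivals cut the window into at most $\lambda x+2$ pieces, and at most $n+1$ of them contain idle time. On the remaining pieces, each path $j$ has at most $Q_j(s)$ opportunities in total. A union bound over the exceptional pieces gives

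$$
\mathbb P(\Delta(s+x)\ge x)\le(\lambda x+3)^{n+1}\,e^{-(x-(n+1)\tau)\sum_j\mu_j(1-z_j)}\ \mathbb E\prod_jz_j^{-Q_j(s)}
$$

for every $\mathbf z\in(0,1]^J$. Apply Lemma 5 and optimize over $\mathbf z$. ∎

When all paths are used, the age exponent has a simple form. Let $p_j=\mu_j/\mu$ and $D=\sum_jw_j\log(w_j/p_j)$. The weighted arithmetic–geometric mean inequality in (7) gives

$$
\beta_1\le\mu\big(1-\sigma e^{-D}\big), \tag{10}
$$

with equality if all the numbers $z_j=\sigma e^{-D}w_j/p_j$ are at most one. In that range, the gain from feedback is determined by the divergence between the backlog shares and the capacity shares.

**Corollary 1.** *On error-free paths, sending each frame to the path with the smallest $Q_j/\mu_j$, with ties broken by index, gives $\beta=\mu(1-\sigma)$. This is the exponent of weighted alternation. Every slot scheduler on all $n$ paths with $\mathbf w\ne\mathbf p$ has a strictly larger age exponent.*

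*Proof.* The rule is the slot scheduler that orders the $k$-th slot of path $j$ by $(k-1)/\mu_j$. Thus $\mathbf w=\mathbf p$, and (10) holds with equality and $D=0$. For any $\mathbf w$, the point $z_j=\sigma$ is feasible in (7). It satisfies the Lagrange condition only if $\mathbf w=\mathbf p$. ∎

### D. Optimal age exponent (Error-Prone)

**Theorem 4.** *The largest age exponent over all queue-based schemes, including those with adaptive replication or coding, is*

$$
\beta^*=\sum_j\mu_j(1-\varepsilon_j)-\min_j\mu_j(\sigma-\varepsilon_j)^+ .
$$

*On error-free paths, $\beta^*=\mu-\sigma\mu_{\min}$. It is attained by any slot scheduler on all paths whose vector $\mathbf w$ is concentrated on a slowest path.*

*Proof.* Apply Lemma 4 to all paths. The constraint in (7) forces $z_b\ge\sigma$ for some path $b$, so $\beta\le\beta^*$. Error-free achievability follows from Theorem 3.

With erasures, let $b$ minimize $\mu_b(\sigma-\varepsilon_b)^+$. Run a virtual slot scheduler on all paths, with $w_b=1$ and queue lengths $Q_j$. At time $\tau$, add one copy of the first frame to every path. Whenever a real queue empties, immediately enqueue a copy of the latest frame there. The real queue lengths are then $Q_j+1$, so the sender knows the virtual state, and the scheme is stable.

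After a generation instant $s$, every opportunity of path $j$ beyond the first $Q_j(s)+1$ serves a frame generated at or after $s$. For positive $z_j\in[\varepsilon_j,1]$ with $z_b>\sigma$, Lemma 5 gives

$$
\mathbb P(\Delta(s+x)>x)\le\mathbb E\prod_jz_j^{N_j(s,s+x]-Q_j(s)-1}=O\big(e^{-x\sum_j\mu_j(1-z_j)}\big).
$$

Let $z_b\downarrow\max\{\sigma,\varepsilon_b\}$, and $z_j\downarrow\varepsilon_j$ for $j\ne b$. ∎

### E. Mean age in heavy traffic (Error-Free)

The mean age is $\limsup_L\frac1L\int_0^L\mathbb E\Delta(t)\,dt$. Let $\eta_j>0$ solve $\mu_j(e^{\eta}-1)=\mu\eta$, and put $\gamma=\max_j\mu_j\eta_j$.

**Theorem 5.** *Fix the rates of $n\ge2$ error-free paths, and let $\delta=\mu-\lambda\downarrow0$. The infimum of the mean age is $\Theta(1/\delta)$ over feedback-free schemes, and $(1+o(1))\gamma^{-1}\log(1/\delta)$ over schedulers.*

*Proof.* Since $z\le\ell(z)\le(1+z)/2$, we have $\delta\le\beta_0\le2\delta$. Integrating (4), with Fatou's lemma, and (5) proves the first claim.

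Under a scheduler, stability implies that opportunities are wasted at total rate $\delta$. Fix a small $\epsilon>0$, and put

$$
K_j=\Big\lfloor\frac{(1-\epsilon)\log(1/\delta)}{\eta_j}\Big\rfloor,\qquad t_j=\frac{K_j}{\mu_je^{\eta_j}-\mu}.
$$

By Stirling's formula, $N_j(s,s+t_j]>K_j+\mu t_j+1$ has probability $e^{-\eta_jK_j+o(K_j)}$. If also $Q_j(s)\le K_j$, an opportunity is wasted in this window. The time-average probability of $Q_j\le K_j$ is therefore at most $\delta t_je^{\eta_jK_j+o(K_j)}$, which tends to zero.

For $x=(1-2\epsilon)\gamma^{-1}\log(1/\delta)$, all paths satisfy $N_j(s,s+x]\le K_j$ with probability tending to one. Hence $P_\Delta(x)\to1$ uniformly over schedulers, which proves the lower bound.

For the upper bound, choose a path $f$ attaining $\gamma$, and let $K=\lceil(1+\epsilon)\log(1/\delta)/\eta_f\rceil$. Send a frame to $f$ if $Q_f<K$. Otherwise, divert it to another path, chosen with probability proportional to its rate. From any instant, a new frame is delivered after at most one opportunity of $f$, one frame period, and $K$ further opportunities. The mean age is thus at most $\tau+(K+1)/\mu_f$.

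It remains to check stability. For small $\delta$, we have $\lambda>\mu_f$. Let $\eta>0$ solve $\mu_f(e^\eta-1)=\lambda\eta$, so that $\eta\to\eta_f$. If $Q_f(t)=0$ and the last diversion occurred at $t-v$, then $N_f(t-v,t]-\lambda v\ge K-1$. Doob's inequality bounds the probability that such a $v$ exists by $e^{-\eta(K-1)}=o(\delta)$. The probability that no diversion has occurred vanishes as $t\to\infty$.

The diversions are driven by a finite Markov chain with one recurrent class. They have an almost sure rate of $\lambda-\mu_f+o(\delta)<\mu-\mu_f$. Each other path is therefore underloaded, so $Q_j(t)/t\to0$ almost surely, and in mean by bounded convergence. Letting $\epsilon\to0$ completes the proof. ∎

## VI. Numerical results

The table evaluates the formulas in the error-free setting of [2], with $\mu_1=\mu_2=1$.

| Scheme | $(\alpha,\beta)$ at $\tau=0.75$ | $(\alpha,\beta)$ at $\tau=1.5$ |
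|---|---|---|
| Alternating | (0.583, 1.166) | (0.940, 1.881) |
| Replicated | unstable | (1.166, 1.166) |
| Shortest queue | (0.826, 1.166) | (0.996, 1.881) |
| Slots, $\mathbf w=(3/4,1/4)$ | (0.688, 1.268) | (0.977, 1.896) |
| Slots, $\mathbf w=(1,0)$ | (0.583, 1.583) | (0.940, 1.940) |

For two identical paths, Theorem 2 reduces to the rectangles of alternation and, when it is stable, replication. Indeed, if both rates are at least $\lambda$, replication dominates. Otherwise, the more heavily loaded path is a cut by itself, and alternation dominates. At this packet size, no feedback-free code improves on these two simple schemes.

The shortest-queue rule uses all of its feedback to improve the latency exponent, which is consistent with the small PAoI gain observed in [2]. At the other end of the trade-off, $\mathbf w=(1,0)$ keeps the latency exponent of alternation and raises the age exponent by about 36% at $\tau=0.75$. In heavy traffic, $\gamma\approx1.256$, so the best scheduler has a mean age asymptotic to about $0.796\log(1/\delta)$.

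## VII. Conclusions and future work

We determined the optimal age exponents of parallel exponential FCFS paths, without feedback and with feedback under immediate dispatch. On error-free paths, we also found the exact trade-offs with latency for feedback-free codes and for schedulers. In that setting, alternation has the best age exponent available without feedback, and a scheduler improves on it by keeping the backlog unbalanced.

Several questions remain open. The joint regions are not determined with erasures, or when feedback and coding are combined. The feedback limits do not cover a sender that may hold frames back. We also fixed the packet size. The bound (4) uses only packet throughput, so it applies to the split and multiple description schemes of [2] once all rates are counted in their packets, but we have not optimized across packet sizes or picture qualities. Delayed feedback and channels with memory are natural next steps.

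## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] F. Chiariotti, B. Soret, and P. Popovski, "Latency and information freshness in multipath communications for virtual reality," arXiv preprint, June 2021.

[3] F. Chiariotti, B. Soret, and P. Popovski, "On the role of preemption for timing metrics in coded multipath communication," arXiv:2302.07562.

[4] A. Bedin, F. Chiariotti, S. Kucera, and A. Zanella, "Optimal latency-oriented coding and scheduling in parallel queuing systems," arXiv:2108.13801.

[5] A. Sahai, "Why do block length and delay behave differently if feedback is present?" *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[6] B. Hajek, "The proof of a folk theorem on queuing delay with applications to routing in networks," *J. ACM*, vol. 30, 1983.

[7] A. Ephremides, P. Varaiya, and J. Walrand, "A simple dynamic routing problem," *IEEE Trans. Autom. Control*, vol. 25, 1980.

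[8] R. D. Foley and D. R. McDonald, "Join the shortest queue: Stability and exact asymptotics," *Ann. Appl. Probab.*, vol. 11, 2001.

[9] F. P. Kelly and C. N. Laws, "Dynamic routing in open queueing networks: Brownian models, cut constraints and resource pooling," *Queueing Syst.*, vol. 13, 1993.

[10] Y.-C. Teh and A. R. Ward, "Critical thresholds for dynamic routing in queueing networks," *Queueing Syst.*, vol. 42, 2002.

[11] R. Xie, I. Grosof, and Z. Scully, "Heavy-traffic optimal size- and state-aware dispatching," arXiv:2312.16377.

[12] A. M. Bedewy, Y. Sun, and N. B. Shroff, "Optimizing data freshness, throughput, and delay in multi-server information-update systems," arXiv:1603.06185.

[13] R. Talak and E. Modiano, "Age-delay tradeoffs in queueing systems," arXiv:1911.05601.

[14] M. Fidler, J. Champati, J. Widmer, and M. Noroozi, "Statistical age-of-information bounds for parallel systems: When do independent channels make a difference?" arXiv:2303.14035.

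[15] L. Rossi, L. Badia, and A. Munari, "Age of information in queueing systems with merging server streams," arXiv:2610.09632.

[16] A. M. Zubkov and A. A. Serov, "A complete proof of universal inequalities for the distribution function of the binomial law," *Theory Probab. Appl.*, vol. 57, 2013.

[17] M. Short, "Improved inequalities for the Poisson and binomial distribution and upper tail quantile functions," *ISRN Probability and Statistics*, 2013.
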